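\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathsf{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\kl}{\operatorname{kl}}
\title{Sequential Monte Carlo samplers: stretched exponential error tails and escape of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how likely a sequential Monte Carlo sampler is to make a large error when the state space is non-compact and the number $n$ of intermediate distributions is a free parameter. With $N$ particles, multinomial resampling, random walk Metropolis moves and a target with tails like $e^{-|x|^a}$, $a>1$, an error of fixed size has probability $\exp(-\Theta(N/(n\wedge N)^{1/(a+1)}))$. Gaussian concentration therefore cannot hold uniformly in $n$, even for Gaussian targets. For $n\gg N$ and isotropic tails, the output satisfies a large deviation principle at speed $N^{a/(a+1)}$ with an explicit rate function. The upper bounds come from a concentration inequality that needs only drift, minorization and flattening potentials.
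\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) samplers \cite{DDJ} carry a population of $N$ particles through $n$ intermediate distributions towards a target. Whiteley \cite{W} studied the regime in which the two ends of the sequence are fixed and $n$ varies, so that the potential functions flatten as $n$ grows. Under conditions which hold on $\mathbb{R}^d$, he showed that the $\mathbb{L}_p$ error is $O(N^{-1/2})$ uniformly in $n$. This article asks whether the \emph{tails} of the error are also insensitive to $n$. They are not, and their dependence on $n$ can be identified.

\subsection{A motivating example}\label{sec:example}

Let $\pi\propto e^{-H}$ be a distribution on $\mathbb{R}^d$, with $H(x)$ of order $|x|^a$ for some $a>1$. Let $\gamma:[0,1]\to[\ug,1]$ increase from $\ug>0$ to $1$, and put $\gamma_k=\gamma(k/n)$. The sampler of \cite{W} starts with $N$ independent draws from the density proportional to $e^{-\ug H}$. At step $k$ it resamples multinomially with weights $e^{-(\gamma_k-\gamma_{k-1})H}$, then moves each particle by one random walk Metropolis (RWM) step targeting $e^{-\gamma_kH}$. Write $\pi_n^N$ for the final empirical measure.

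For fixed $n$, an error of fixed size has probability exponentially small in $N$. When $n$ is large there is a cheaper way to fail. About $m$ steps before the end, one particle is found at a distance of order $m$, at a cost of $e^{-\Theta(m^a)}$. Its descendants move at bounded speed, so they cannot reach the bulk of $\pi$ in the time left. Meanwhile, resampling noise can enlarge this family to a fixed fraction of the population, at a cost of $e^{-\Theta(N/m)}$. The two costs balance at $m\asymp N^{1/(a+1)}$. The weights oppose this scenario only once $m^{a+1}\gtrsim n$. The results below show that no other scenario is cheaper.

\subsection{Summary of results}

Define
\begin{equation}\label{eq:Lambda}
\Lambda(n,N,\epsilon)=\min\left\{N\epsilon^2,\ \frac{N\epsilon}{(n\wedge N\epsilon)^{1/(a+1)}}\right\}.
\end{equation}
Theorem \ref{thm:two} states that in the example, for all $n,N\geq1$ and $0<\epsilon\leq1/8$,
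\[
c\,e^{-C\Lambda}\ \leq\ \sup_{0\leq f\leq1}\PP\left(|\pi_n^N(f)-\pi(f)|>\epsilon\right)\ \leq\ C\,e^{-c\Lambda}.
\]
For a Gaussian target and fixed $\epsilon$, the exponent falls like $Nn^{-1/3}$ as steps are added, until it levels off at $N^{2/3}$. In general, the number of particles that is necessary and sufficient for accuracy $\epsilon$ with a small failure probability $\delta$ is of order
\[
\frac{\log(1/\delta)}{\epsilon^2}+\frac{\log(1/\delta)}{\epsilon}\min\left\{n^{1/(a+1)},\ \log^{1/a}(1/\delta)\right\}.
\]

Theorem \ref{thm:ldp} gives exact constants when $n/N\to\infty$ and the model is isotropic at infinity. At speed $N^{a/(a+1)}$, the only possible deviation is that a fraction $\theta$ of the mass escapes to infinity while the rest is distributed as $\pi$. Its cost is an explicit multiple of $(\arcsin\sqrt\theta)^{2a/(a+1)}$.

These theorems rest on two general results.
\begin{itemize}
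\item Theorem \ref{thm:upper} is a concentration inequality under the drift, minorization and flattening conditions of \cite{W}. It gives the bound $C\exp(-c\min\{N\epsilon^2,\sqrt{N\epsilon}\})$ uniformly in $n$, with no hypothesis on the particle system. Letting $a\downarrow1$ in the example shows that the power $1/2$ cannot be increased.
\item Theorem \ref{thm:lower} is a lower bound on deviation probabilities for any Feynman-Kac (FK) model with bounded potentials.
\end{itemize}
The effect is caused by resampling. Without resampling the algorithm is annealed importance sampling \cite{Neal}. Its weights are independent, at most one, and have mean bounded below (Lemma \ref{lem:stab}), so Hoeffding's inequality gives $Ce^{-cN\epsilon^2}$ for every $n$.

\subsection{Existing work}

Time-uniform Gaussian and Bernstein inequalities for FK particle systems are known when the semigroup forgets uniformly in the starting point. See Del Moral and Rio \cite{DR}, Giraud and Del Moral \cite{GD} for annealed models, and Journel and Rousset \cite{JR} in continuous time. The last authors note that sharp concentration without this uniformity is open. RWM kernels on $\mathbb{R}^d$ are not uniformly ergodic.

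On non-compact spaces, the time-uniform results of \cite{W,CDM,DGJ} concern $\mathbb{L}_p$ norms. Del Moral and Gerber \cite{DG} obtain nearly Gaussian high-probability bounds, with a logarithmic dependence on the time horizon, when the potentials confine the particles. That confinement disappears as the potentials flatten. The high-probability bounds for samplers in \cite{MMS,LCV} require the number of Markov moves per stage to be large in terms of a mixing time or spectral gap. Here there is one move per stage. To our knowledge, none of these works gives a tail exponent that is sublinear in $N$ together with a matching lower bound.

For fixed $n$, large deviations occur at speed $N$ \cite{DGu}. The same is true of the Fleming-Viot equilibria with parent-independent mutation in \cite{DF}. Stretched exponential tails caused by one long excursion are familiar for time averages of a single Markov chain \cite{DM}. In the present setting the test function is bounded, no time average is taken, and the excursion matters only because resampling amplifies it.

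Several ingredients are borrowed. The martingales built from unnormalized measures are standard \cite{D04}, and their Laplace functionals are bounded as one would for a branching process. The arcsine transformation of Wright-Fisher frequencies goes back to Fisher. For related large deviations of Kingman's coalescent see \cite{DPS}. The negative association used in Lemma \ref{lem:energy} is from \cite{W}.

Section \ref{sec:def} fixes notation. Sections \ref{sec:upper} and \ref{sec:lower} give the general upper and lower bounds, and Section \ref{sec:app} applies them to the example. The appendix contains the Wright-Fisher estimates.

\section{Definitions}\label{sec:def}

Let $\X$ be a measurable space. The letters $c$ and $C$ denote positive finite constants which may change between appearances. They never depend on $n$, $N$, $\epsilon$ or the test function. Put $\phi(y)=\arcsin\sqrt y$ for $y\in[0,1]$.

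\subsection{Feynman-Kac models and associated semigroups}

Fix an initial distribution $\mu$. For each $n\geq1$ let $M_{n,k}$, $1\leq k\leq n$, be Markov kernels and let $G_{n,k}:\X\to(0,1]$, $0\leq k<n$, be potential functions. The index $n$ is suppressed from now on. Put $Q_k(x,dy)=G_{k-1}(x)M_k(x,dy)$ and
\[
Q_{k:j}=Q_{k+1}\cdots Q_j,\qquad M_{k:j}=M_{k+1}\cdots M_j,\qquad \Gamma_k=\mu Q_{0:k},\qquad \eta_k=\Gamma_k/\Gamma_k(1),
\]
where empty products are the identity. For a probability measure $\eta$ let $\Psi_k(\eta)(dx)=G_k(x)\eta(dx)/\eta(G_k)$ and $\Phi_k(\eta)=\Psi_{k-1}(\eta)M_k$.

\subsection{Particle systems}

The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\mu$. Let $\eta_k^N=N^{-1}\sum_i\delta_{\xi_k^i}$, and let $\F_k$ be the history up to time $k$. Given $\F_{k-1}$, the $\xi_k^i$ are independent with law $\Phi_k(\eta_{k-1}^N)$. Put
\[
Z_k=\prod_{j<k}\eta_j^N(G_j),\qquad \Gamma_k^N=Z_k\eta_k^N .
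\]
Then $Z_k\leq1$, $Z_k$ is $\F_{k-1}$-measurable, and
\begin{equation}\label{eq:unb}
Z_k\Phi_k(\eta_{k-1}^N)=\Gamma_{k-1}^NQ_k,\qquad\text{whence}\qquad \EE[\Gamma_k^N(\cdot)]=\Gamma_k(\cdot).
\end{equation}

\section{Upper bounds for the particle measures}\label{sec:upper}

The following assumptions are implied by the drift, minorization and flattening conditions of \cite{W}.
\begin{itemize}
\item[(\textbf{A1})] There are $V:\X\to[1,\infty)$, $\lambda\in(0,1)$, $b<\infty$, $r_0>2b/(1-\lambda)$, $\varepsilon_*>0$ and a probability measure $\nu_*$ such that $\mu(V)<\infty$ and, for all $n$ and $k$,
\[
M_kV\leq\lambda V+b,\qquad M_k(x,\cdot)\geq\varepsilon_*\nu_*(\cdot)\quad\text{whenever }V(x)\leq r_0 .
\]
\item[(\textbf{A2})] There is $\kappa<\infty$ such that $G_k\geq\exp(-\kappa V/n)$ for all $n$ and $k$.
\end{itemize}

\begin{lem}\label{lem:stab}
Assume (A1)--(A2). Then $\Gamma_k(V)\leq C$ and $\Gamma_n(1)\geq z$ for a constant $z>0$. There is also $\rho\in(\lambda,1)$ such that, with $s_k=\rho^{n-k}+1/n$, for every $f$ with $|f|\leq1$ and $0\leq k\leq n$,
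\[
|Q_{k:n}f-\mu Q_{k:n}f|\leq Cs_kV .
\]
\end{lem}

\begin{proof}
The drift inequality gives $\Gamma_k(V)\leq\mu M_{0:k}V\leq\bar V:=\mu(V)+b/(1-\lambda)$. Jensen's inequality then gives $\Gamma_n(1)\geq e^{-\kappa\bar V}$.

By \cite[Theorem 1.3]{HM}, there are $\beta>0$ and $\rho<1$, depending only on the constants in (A1), such that every $M_k$ contracts the distance $\int(1+\beta V)\,d|\nu-\nu'|$ between probability measures by the factor $\rho$. We may take $\rho>\lambda$. Hence
\[
|M_{k:j}g-\mu M_{k:j}g|\leq C\rho^{j-k}V\qquad\text{whenever }|g|\leq V .
\]
Apply this to each term of the identity
\[
Q_{k:n}f=M_{k:n}f-\sum_{j=k}^{n-1}M_{k:j}\left[(1-G_j)M_{j+1}Q_{j+1:n}f\right].
\]
Each function in square brackets is at most $\kappa V/n$ in absolute value, and the claim follows.
\end{proof}

Note that $\rho s_k\leq s_{k-1}$, $s_k\leq2$ and $\sum_{k=0}^ns_k\leq C$. For $T\geq1$ and $0\leq k<n$ define
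\[
D_k(T)=\left\{x:\ 1+s_kV(x)>e^T,\quad G_k(x)>1-1/T\right\}.
\]
Informally, these are the points where a particle can remain both influential and unselected against for more than $T$ steps.

\begin{thm}\label{thm:upper}
Assume (A1)--(A2). For all $n,N\geq1$, $T\geq1$, $\epsilon\in(0,1]$ and $f:\X\to[0,1]$,
\begin{equation}\label{eq:upper}
\PP\left(|\eta_n^N(f)-\eta_n(f)|>\epsilon\right)\leq3\exp\left(-cN\min\left\{\epsilon^2,\frac{\epsilon}{T}\right\}\right)+\sum_{k=0}^{n-1}\Gamma_k(D_k(T)),
\end{equation}
where $c$ does not depend on $T$. In particular, this probability is at most $C\exp(-c\min\{N\epsilon^2,\sqrt{N\epsilon}\})$.
\end{thm}

The proof follows two lemmas. The first bounds a one-step Laplace functional. The freedom to choose the constant $r$ reflects the fixed population size, and it prevents errors from accumulating with $n$.

\begin{lem}\label{lem:laplace}
Let $\varphi(u)=e^u-1-u$. For every bounded $g$, real $r$ and $k\geq1$,
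\[
\EE\left[e^{N\Gamma_k^N(g)}\,\middle|\,\F_{k-1}\right]\leq\exp\left\{N\,\Gamma_{k-1}^NQ_k\big(g+\varphi(g-r)\big)\right\}.
\]
The same holds for $k=0$, with no conditioning and with $\mu$ in place of $\Gamma_{k-1}^NQ_k$.
\end{lem}

\begin{proof}
Let $\nu=\Phi_k(\eta_{k-1}^N)$, or $\nu=\mu$ if $k=0$. The left side is $\nu(e^{Z_kg})^N$. Since $Z_k\in[0,1]$, convexity gives $e^{Z_ku}\leq1+Z_k(e^u-1)$. Therefore
\[
\nu(e^{Z_kg})\leq e^{Z_kr}\left(1+Z_k\nu(e^{g-r}-1)\right)\leq\exp\left\{Z_k\nu\big(g+\varphi(g-r)\big)\right\}.
\]
Now use \eqref{eq:unb}.
\end{proof}

The second lemma supplies a \emph{bounded} drift function. Below level $T$ it uses the drift of $M_k$, and above that level it uses the potential. Put
\[
y_k=s_kV,\qquad p_k=\frac{y_k}{1+y_k},\qquad v_k=\min\{T,\log(1+y_k)\},\qquad \sigma=1-\frac\lambda\rho .
\]

\begin{lem}\label{lem:drift}
Assume (A1)--(A2). Then $v_k^2\leq2T^2p_k$ for $0\leq k\leq n$, and for $1\leq k\leq n$,
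\[
Q_k(v_k+\sigma p_k)\leq v_{k-1}+\II_{D_{k-1}(T)}+2bs_k .
\]
\end{lem}

\begin{proof}
Considering $y_k\leq1$ and $y_k>1$ separately shows that $v_k\leq2Tp_k$. The first claim follows because $v_k\leq T$.

Both $v_k$ and $p_k$ are concave, non-decreasing, $1$-Lipschitz functions of $y_k$. Also $M_ky_k\leq(1-\sigma)y_{k-1}+bs_k$, and
\[
\log(1+(1-\sigma)y_{k-1})\leq\log(1+y_{k-1})-\sigma p_{k-1}.
\]
Jensen's inequality therefore gives
\[
M_k(v_k+\sigma p_k)\leq\min\{T+\sigma,\log(1+y_{k-1})\}+2bs_k .
\]
Multiply by $G_{k-1}\leq1$. Where $\log(1+y_{k-1})\leq T$, the minimum equals $v_{k-1}$. Elsewhere $v_{k-1}=T$, and there are two cases. Off $D_{k-1}(T)$ we have $G_{k-1}(T+\sigma)\leq(1-1/T)(T+\sigma)\leq T$. On $D_{k-1}(T)$ we have $T+\sigma\leq T+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First let $f$ be any function with $|f|\leq1$. Put $u_k=Q_{k:n}f$ and $r_k=\mu(u_k)$. By Lemma \ref{lem:stab} and $|u_k-r_k|\leq2$, there is a constant $C_1$ with $(u_k-r_k)^2\leq C_1p_k$. Let $A=4C_1/\sigma$. Choose $t_0>0$ such that $2t_0+At_0^2\leq1$ and $2A^2t_0^2\leq C_1$. For $0<t\leq t_0/T$ define
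\[
g_k=tu_k+At^2v_k .
\]
Then $|g_k-tr_k|\leq1$. Since $\varphi(u)\leq u^2$ on $[-1,1]$,
\[
\varphi(g_k-tr_k)\leq2C_1t^2p_k+4A^2t^4T^2p_k\leq At^2\sigma p_k .
\]
Lemma \ref{lem:drift} and $Q_ku_k=u_{k-1}$ now give
\[
Q_k\big(g_k+\varphi(g_k-tr_k)\big)\leq g_{k-1}+At^2\big(\II_{D_{k-1}(T)}+2bs_k\big).
\]
By Lemma \ref{lem:laplace} and $\Gamma_k^N(1)\leq1$, the process
\[
\exp\Big\{N\Gamma_k^N(g_k)-NAt^2\sum_{j=1}^k\big[\Gamma_{j-1}^N(D_{j-1}(T))+2bs_j\big]\Big\}
\]
is a supermartingale. Its initial mean is at most $\exp\{Nt\Gamma_n(f)+4NAt^2\mu(V)\}$, because $v_0+\sigma p_0\leq4V$.

Let $\mathcal R=\sum_{k<n}\Gamma_k^N(D_k(T))$. As $g_n\geq tf$ and $\sum_js_j\leq C$, Markov's inequality gives, for some constant $C_2$,
\[
\PP\left((\Gamma_n^N-\Gamma_n)(f)>\epsilon,\ \mathcal R\leq1\right)\leq e^{-Nt\epsilon+C_2Nt^2}.
\]
With $t=\min\{\epsilon/(2C_2),t_0/T\}$, the right side is at most $\exp(-cN\min\{\epsilon^2,\epsilon/T\})$.

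Now let $0\leq f\leq1$ and $\bar f=f-\eta_n(f)$, so that $\Gamma_n(\bar f)=0$. If $|\eta_n^N(\bar f)|>\epsilon$, then $\Gamma_n^N(1)<z/2$ or $|\Gamma_n^N(\bar f)|>z\epsilon/2$. Apply the preceding bound to $-1$, $\bar f$ and $-\bar f$, with $z\epsilon/2$ in place of $\epsilon$. By \eqref{eq:unb}, $\PP(\mathcal R>1)\leq\EE\mathcal R=\sum_k\Gamma_k(D_k(T))$. This proves \eqref{eq:upper}.

Finally, $\Gamma_k(D_k(T))\leq s_k\Gamma_k(V)/(e^T-1)$, so the sum in \eqref{eq:upper} is at most $Ce^{-T}$. Take $T=\sqrt{N\epsilon}$ if $N\epsilon\geq1$. Otherwise the last claim is trivial.
\end{proof}

\section{Lower bounds for the particle measures}\label{sec:lower}

A neutral Wright-Fisher genealogy is embedded in the particle system. This lets the cost of placing a few particles be separated from the cost of growing their family.

\begin{thm}\label{thm:lower}
Consider any FK model as in Section \ref{sec:def}. Let $1\leq m\leq n$ and $\delta\in(0,1/2)$. Let $B$ and $D$ be measurable sets with $Q_{n-m:n}(x,B)\geq1-\delta$ for all $x\in D$. Then for every $\theta\leq1-1/N$ and every integer $K$ with $1\leq K\leq N\theta$,
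\[
\PP\left(\eta_n^N(B)\geq(1-2\delta)\theta\right)\geq\frac{\Gamma_{n-m}(D)^K}{2(N+1)^{3m}}\exp\left\{-\frac{N\phi(\theta)^2}{m^2}\left(2m+2\log m+\log\frac{N\theta}{K}\right)\right\}.
\]
\end{thm}

\begin{proof}
Put $k=n-m$, and let $E$ be the event that $\xi_k^1,\dots,\xi_k^K$ all lie in $D$. Conditional independence, Jensen's inequality and \eqref{eq:unb} give
\[
\PP(E)\geq\left(\EE[\eta_k^N(D)]\right)^K\geq\Gamma_k(D)^K .
\]

Realize each resampling step $j>k$ as follows. Particle $i$ draws a uniform index $A_j^i\in\{1,\dots,N\}$, and accepts it as its parent with probability $G_{j-1}(\xi_{j-1}^{A_j^i})$. On rejection it draws a parent with probabilities proportional to $G_{j-1}$. Overall, parents are chosen with probabilities proportional to $G_{j-1}$, as required.

The indices $A_j^i$ are independent of each other and of $\F_k$. Call a particle \emph{marked} if following these indices back to time $k$ leads to one of $1,\dots,K$, whether or not they were accepted. The marked fraction $Y_j$ is a Wright-Fisher chain independent of $\F_k$. That is, $Y_k=K/N$, and $NY_j$ is Binomial$(N,Y_{j-1})$ given the past of the chain.

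Condition on $\F_k$ and all the indices, and suppose $E$ holds. Take a marked particle at time $n$ whose line leads back to $x\in D$. The probability that every index on its line is accepted and that it ends in $B$ is exactly $Q_{k:n}(x,B)\geq1-\delta$. By Markov's inequality, with conditional probability at least $1/2$, no more than a fraction $2\delta$ of the marked particles end outside $B$. The probability in question is thus at least $\frac12\PP(E)\PP(Y_n\geq\theta)$. Lemma \ref{lem:wflow} of the appendix completes the proof.
\end{proof}

\section{Application}\label{sec:app}

Let $\X=\mathbb{R}^d$ and $\pi\propto e^{-H}$, with the additive constant chosen so that $\min H=1$. Let $P_\gamma$ be the RWM kernel which proposes $x+z$ with $z\sim q$, and accepts with probability $e^{-\gamma(H(x+z)-H(x))_+}$. The FK model is
\[
\mu\propto e^{-\ug H},\qquad M_k=P_{\gamma_k},\qquad G_k=e^{-(\gamma_{k+1}-\gamma_k)H},\qquad\gamma_k=\gamma(k/n).
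\]
By invariance, $\Gamma_k(dx)=e^{-\gamma_kH(x)}dx/\int e^{-\ug H}$. In particular $\Gamma_k\leq\mu$ and $\eta_n=\pi$. Write $\pi_n^N=\eta_n^N$ and $\ell=H^{1/a}$, with $a$ as in the next assumption.

\begin{itemize}
\item[(\textbf{A3})] $H$ is continuously differentiable, and there is $a>1$ such that for all large $|x|$,
\[
x\cdot\nabla H(x)\geq c|x|^a,\qquad|\nabla H(x)|\leq C|x|^{a-1}.
\]
The density $q$ is symmetric, is bounded away from zero on bounded sets, and has a finite first moment. The schedule satisfies $\gamma(0)=\ug\in(0,1)$, $\gamma(1)=1$ and, for some $C_\gamma\geq1$ and all $s<t$,
\[
(t-s)/C_\gamma\leq\gamma(t)-\gamma(s)\leq C_\gamma(t-s).
\]
\item[(\textbf{A4})] The density $q$ is spherically symmetric, and for some $\omega>0$, $\nabla\ell(x)-\omega x/|x|\to0$ as $|x|\to\infty$.
\end{itemize}
Assumption (A3) covers Gaussians, finite Gaussian mixtures and logistic regression posteriors with a Gaussian prior, all with $a=2$. It implies that $\ell(x)$ is of order $1+|x|$, that $\ell$ has a finite Lipschitz constant $C_\ell$, and that $x\cdot\nabla\ell(x)\geq c|x|$ for large $|x|$. Under (A4) put
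\[
w=\omega\int(z_1)_+\,q(z)\,dz .
\]
This is the speed at which $\ell$ decreases along a chain started far away.

\begin{thm}\label{thm:two}
Assume (A3), and let $\Lambda$ be given by \eqref{eq:Lambda}. For all $n,N\geq1$ and $0<\epsilon\leq1/8$,
\[
c\,e^{-C\Lambda}\leq\sup_{0\leq f\leq1}\PP\left(|\pi_n^N(f)-\pi(f)|>\epsilon\right)\leq C\,e^{-c\Lambda}.
\]
\end{thm}

Let $\bar\X=\mathbb{R}^d\cup\{\infty\}$ be the one-point compactification, with $\ell(\infty)=\infty$. Give the set $\mathcal P(\bar\X)$ of probability measures the weak topology. For $\theta\in[0,1]$ put $\nu_\theta=(1-\theta)\pi+\theta\delta_\infty$ and
\begin{equation}\label{eq:J}
J(\theta)=\inf_{t>0}\left\{(wt)^a+\frac{2\phi(\theta)^2}{t}\right\}=(a+1)\left(\frac{2w\,\phi(\theta)^2}{a}\right)^{a/(a+1)}.
\end{equation}

\begin{thm}\label{thm:ldp}
Assume (A3)--(A4), and let $n=n(N)$ satisfy $n/N\to\infty$. As $N\to\infty$, $\pi_n^N$ satisfies the large deviation principle in $\mathcal P(\bar\X)$ at speed $N^{a/(a+1)}$. The rate function is $I(\nu_\theta)=J(\theta)$ for $\theta\in[0,1]$, and $I(\nu)=\infty$ for every other $\nu$.
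\end{thm}

Applying this to the mass of a ball shows that the two tails of the error are of different orders.

\begin{cor}
Let $\pi=\mathcal N(0,I_d)$ and $q=\mathcal N(0,\varsigma^2I_d)$, let the schedule be as in (A3), and let $n/N\to\infty$. For every ball $B$, $\theta\in(0,1)$ and $\epsilon>0$,
\begin{align*}
N^{-2/3}\log\PP\left(\pi_n^N(B)\leq(1-\theta)\pi(B)\right)&\to-3\left(\frac{\varsigma^2(\arcsin\sqrt\theta)^4}{4\varpi}\right)^{1/3},\\
N^{-2/3}\log\PP\left(\pi_n^N(B)\geq\pi(B)+\epsilon\right)&\to-\infty,
\end{align*}
where $\varpi=3.14159\ldots$ The limits do not depend on the dimension or on the schedule.
\end{cor}

Here $a=2$, $\omega=1/\sqrt2$ and $w=\varsigma/(2\sqrt\varpi)$. We do not identify the exact constant when $n=O(N)$, where selection contributes to the cost.

The proofs of both theorems are postponed until the assumptions of Section \ref{sec:upper} have been verified.

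\begin{prop}\label{prop:verify}
Under (A3), assumptions (A1)--(A2) hold with $V=e^\ell$. If (A4) also holds and $0<w'<w$, there are $\alpha>0$ and $b<\infty$ such that $P_\gamma V^\alpha\leq e^{-\alpha w'}V^\alpha+b$ for all $\gamma\in[\ug,1]$.
\end{prop}

\begin{proof}
Fix $\alpha>0$ and write $u=H(x+z)-H(x)$. Then
\[
\frac{P_\gamma V^\alpha(x)}{V^\alpha(x)}=1+\int e^{-\gamma u_+}\left(e^{\alpha(\ell(x+z)-\ell(x))}-1\right)q(z)\,dz .
\]
If $u>0$, concavity gives $\alpha(\ell(x+z)-\ell(x))\leq\delta_xu$, where $\delta_x=\alpha H(x)^{1/a-1}/a\to0$ as $|x|\to\infty$. For large $|x|$ the factor multiplying $q(z)$ is then at most $\delta_x/(\ug-\delta_x)$. So, uniformly in $\gamma$,
\begin{equation}\label{eq:ratio}
\frac{P_\gamma V^\alpha(x)}{V^\alpha(x)}\leq\int e^{-\alpha(\ell(x)-\ell(x+z))_+}q(z)\,dz+o(1),\qquad|x|\to\infty .
\end{equation}
The bounds on $\nabla\ell$ give $\ell(x)-\ell(x+z)\geq c$ when $|x|$ is large and $z$ lies in a ball of small fixed radius about $-x/|x|$. This ball has $q$-mass bounded below, so the right side of \eqref{eq:ratio} has limit superior less than one. Under (A4), the integral converges to $\int e^{-\alpha\omega(z_1)_+}q(z)\,dz$. As $\alpha\downarrow0$ this limit is $1-\alpha w+o(\alpha)$, which is less than $e^{-\alpha w'}$ for small $\alpha$.

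On bounded sets $P_\gamma V^\alpha$ is bounded uniformly in $\gamma$, because $\alpha H^{1/a}-\ug H$ is bounded above. This proves both drift inequalities. The bound $P_\gamma(x,dy)\geq q(y-x)e^{-H(y)}dy$ gives a common minorization on every bounded set, hence on every sub-level set of $V$. Finally $\mu(V)<\infty$, and $-n\log G_k\leq C_\gamma\ell^a\leq CV$.
\end{proof}

\subsection{The order of the tail}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Put $\tau=(n\wedge N\epsilon)^{1/(a+1)}$, so that $\Lambda=N\epsilon\min\{\epsilon,1/\tau\}$.

\emph{Upper bound.} We may assume $N\epsilon\geq1$. Let $T\geq2$. On $D_k(T)$ we have $s_kV>1$ and $V>(e^T-1)/2\geq e^{T/2}$, so $H>(T/2)^a$.

If $n\leq N\epsilon$, take $T=2(C_\gamma n)^{1/(a+1)}$. Where $H>(T/2)^a$ we have $G_k\leq e^{-2/T}\leq1-1/T$. Hence every $D_k(T)$ is empty, and \eqref{eq:upper} gives the result.

If $n>N\epsilon$, take $T=2\tau$. Since $\Gamma_k\leq\mu$,
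\[
\sum_k\Gamma_k(D_k(T))\leq\sum_ks_k\,\mu\left(V\II_{\{H>\tau^a\}}\right)\leq Ce^{-\ug\tau^a/2}.
\]
In this case $\tau^a=N\epsilon/\tau\geq\Lambda$, so \eqref{eq:upper} again gives the result.

\emph{Lower bound.} Let $\tau_0$ be a large constant, fixed below. Suppose first that $\tau\leq\tau_0$ or $\epsilon\tau\leq1$. Then $\Lambda\geq N\epsilon^2/\tau_0$. Take a set $B$ with $\pi(B)=1/2$. Given $\F_{n-1}$, $N\pi_n^N(B)$ is binomial. Whatever its parameter, one of its two tails is at least as heavy as that of a Binomial$(N,1/2)$ variable. The standard lower bound for symmetric binomial tails gives $\PP(|\pi_n^N(B)-1/2|>\epsilon)\geq ce^{-CN\epsilon^2}$, as required.

Suppose now that $\tau>\tau_0$ and $\epsilon\tau>1$, so that $\Lambda=N\epsilon/\tau$. Put
\[
m=\lceil c_1\tau\rceil,\qquad R=C_3m,\qquad D=\{R\leq\ell\leq R+1\},\qquad B=\{\ell>R/2\}.
\]
Here $C_3=\max\{2,16C_\ell\int|z|q(z)dz\}$, the constant $c_1\leq1/2$ is small, and $\tau_0\geq1/c_1$. Thus $m\leq2c_1\tau\leq n$.

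Run the chain with kernels $M_{n-m+1},\dots,M_n$ from $x\in D$. By Markov's inequality, with probability at least $7/8$ the lengths of its $m$ proposed increments sum to less than $R/(2C_\ell)$. The path then stays in $\{R/2<\ell<2R\}$, and the product of the potentials along it is at least $\exp(-C_\gamma m(2R)^a/n)$. Since $\tau^{a+1}\leq n$, this exceeds $6/7$ when $c_1$ is small. So $Q_{n-m:n}(x,B)\geq3/4$ on $D$.

Apply Theorem \ref{thm:lower} with $\delta=1/4$, $\theta=4\epsilon$ and $K=\lceil N\epsilon/\tau^{a+1}\rceil\leq2N\epsilon/\tau^{a+1}$. Each of the three factors is at least $ce^{-C\Lambda}$:
\begin{itemize}
\item As $\ell$ is Lipschitz, the volume of $D$ is bounded below. So $\Gamma_{n-m}(D)^K\geq e^{-CK\tau^a}\geq e^{-C\Lambda}$.
\item We have $N\leq N\epsilon\tau\leq(N\epsilon)^2$. Also $\tau^2\log(N\epsilon)\leq CN\epsilon$, because $a>1$. So $m\log(N+1)\leq C\Lambda$.
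\item We have $\phi(\theta)^2\leq C\epsilon$ and $N\theta/K\leq4\tau^{a+1}$. So the remaining exponent is at most $CN\epsilon/\tau$.
\end{itemize}
Therefore $\PP(\pi_n^N(B)\geq2\epsilon)\geq ce^{-C\Lambda}$. For large $\tau_0$ we have $\pi(B)\leq Ce^{-c\tau^a}<1/\tau<\epsilon$, which completes the proof.
\end{proof}

\subsection{Exact constants}

Throughout this subsection (A3)--(A4) hold and $n/N\to\infty$. Put
\[
\tau=N^{1/(a+1)},\qquad S=\tau^a=N/\tau .
\]
A sequence of events is called \emph{negligible} if $S^{-1}\log\PP\to-\infty$. Theorem \ref{thm:ldp} is proved after two lemmas and a proposition.

\begin{lem}\label{lem:energy}
Let $\beta\in(0,1)$. For all large $N$, all $n-N\leq k\leq n$ and all $r>0$,
\begin{equation}\label{eq:energy}
\PP\Big(\max_iH(\xi_k^i)>r\Big)\leq CN\left(e^{-\beta r}+e^{-\ug N/2}\right).
\end{equation}
Consequently, if $m=O(\tau)$ and $\delta\in(0,1)$, the event $\{Z_n/Z_{n-m}<1-\delta\}$ is negligible.
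\end{lem}

\begin{proof}
Let $W_\beta=e^{\beta H}$ and $\gamma\geq\gamma_*>\beta$. Then
\[
\frac{P_\gamma W_\beta(x)}{W_\beta(x)}\leq1+\int\psi\big(H(x+z)-H(x)\big)q(z)\,dz,\qquad\psi(u)=e^{-\gamma_*u_+}(e^{\beta u}-1).
\]
Here $|\psi|\leq1$, $\psi(-\infty)=-1$ and $\psi(+\infty)=0$. If $|x|\to\infty$ with $x/|x|\to e$, then $H(x+z)-H(x)\to\pm\infty$ when $\pm z\cdot e>0$. The right side thus tends to $1/2$, and $P_\gamma W_\beta\leq\frac34W_\beta+C$.

Since $G_k$ decreases with $H$ and $W_\beta$ increases with $H$, Chebyshev's association inequality gives $\Psi_k(\eta)(W_\beta)\leq\eta(W_\beta)$. Hence
\begin{equation}\label{eq:pdrift}
\EE[\eta_k^N(W_\beta)\mid\F_{k-1}]\leq\tfrac34\eta_{k-1}^N(W_\beta)+C\qquad\text{whenever }\gamma_k\geq\gamma_* .
\end{equation}
With $\ug/2$ in place of $\beta$ and $\gamma_*=\ug$, this holds for every $k$. So $\EE[\eta_k^N(W_{\ug/2})]\leq C$.

For the given $\beta$, choose $t_*<1$ with $\gamma_*:=\gamma(t_*)>\beta$, and let $k_*=\lceil t_*n\rceil$. The event $E=\{\max_iH(\xi_{k_*}^i)\leq N\}$ fails with probability at most $CNe^{-\ug N/2}$. For $k\geq n-N$, iterating \eqref{eq:pdrift} gives
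\[
\EE[\eta_k^N(W_\beta)\II_E]\leq(3/4)^{k-k_*}e^N+C .
\]
This is bounded because $(n-N-k_*)/N\to\infty$. Markov's inequality gives \eqref{eq:energy}.

If $Z_n/Z_{n-m}<1-\delta$, then at some time in $[n-m,n)$ a particle has $H>cn/\tau=c(n/N)S$. This is negligible by \eqref{eq:energy}.
\end{proof}

\begin{lem}\label{lem:inv}
Let $P=P_1$. For every bounded $f$ and $\delta>0$, the event $\{|\pi_n^N(Pf-f)|>\delta\}$ is negligible.
\end{lem}

\begin{proof}
The rejection probability of $P$ is continuous, positive, and tends to $1/2$ at infinity. So $P=r\,\mathrm{Id}+(1-r)P'$ for some $r\in(0,1)$ and some Markov kernel $P'$. The total variation distance between Binomial$(j,1-r)$ and Binomial$(j+1,1-r)$ tends to zero. Expanding $P^j$ therefore shows that $g=Pf-f$ satisfies $\|P^jg\|_\infty\leq\delta/2$ for some fixed $j$.

With $g_k=P^{n-k}g$, the difference $\pi_n^N(g)-\eta_{n-j}^N(P^jg)$ is the sum over $n-j<k\leq n$ of
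\[
\big[\eta_k^N-\Phi_k(\eta_{k-1}^N)\big](g_k)+\Psi_{k-1}(\eta_{k-1}^N)(M_kg_k-Pg_k)+\big[\Psi_{k-1}(\eta_{k-1}^N)-\eta_{k-1}^N\big](Pg_k).
\]
By Hoeffding's inequality, the first term exceeds a fixed threshold in absolute value with probability at most $2e^{-cN}$. The second is $O(j/n)$, since the acceptance probabilities of $M_k$ and $P$ differ by at most $(1-\gamma_k)/\ug$. The third is at most $2\|g\|_\infty(1-\eta_{k-1}^N(G_{k-1}))$ in absolute value. By Lemma \ref{lem:energy}, this exceeds a fixed threshold only on a negligible event.
\end{proof}

\begin{prop}\label{prop:escape}
Let $\theta\in(0,1)$ and $P_N(L)=\PP(\pi_n^N(\ell>L)\geq\theta)$. Then
\begin{itemize}
\item[(i)] $\liminf_NS^{-1}\log P_N(L)\geq-J(\theta)$ for every $L$;
\item[(ii)] $\lim_{L\to\infty}\limsup_NS^{-1}\log P_N(L)\leq-J(\theta)$.
\end{itemize}
\end{prop}

\begin{proof}
Write $B=\{\ell>L\}$.

(i) Fix $t>0$ and $w'>w$. Put $m=\lceil t\tau\rceil$ and $D=\{w'm\leq\ell\leq w'm+1\}$, so that $\Gamma_{n-m}(D)\geq ce^{-(w'm+1)^a}$. We claim that $Q_{n-m:n}(x,B)\to1$ uniformly on $D$.

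Let $X_0=x,X_1,\dots,X_m$ be the chain with kernels $M_{n-m+1},\dots,M_n$, and let $\zeta_j$ be its proposed increments. Put $e_j=X_j/|X_j|$, or any unit vector if $X_j=0$. Take $\delta>0$ with $w+2\delta<w'$, and $r$ with $C_\ell\int_{|z|>r}|z|q(z)dz\leq\delta$. By (A4) there is $L'\geq L$ such that, whenever $\ell(X_{j-1})>L'$,
\[
\ell(X_{j-1})-\ell(X_j)\leq\chi_j:=\omega(-e_{j-1}\cdot\zeta_j)_++\delta+C_\ell|\zeta_j|\II_{\{|\zeta_j|>r\}} .
\]
By spherical symmetry the $\chi_j$ are i.i.d., with a law not depending on $x$ and mean at most $w+2\delta$. So with probability tending to one, $\sum_j\chi_j<w'm-L'$ and $\sum_j|\zeta_j|\leq Cm$. On that event the chain never leaves $\{\ell>L'\}$. The product of the potentials along it is then at least $\exp(-Cm^{a+1}/n)$, which tends to one. This proves the claim.

Apply Theorem \ref{thm:lower} with $K=1$ and with any $\theta'\in(\theta,1)$ in place of $\theta$. Since $\log N=o(m)$ and $m\log N=o(S)$,
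\[
\liminf_NS^{-1}\log P_N(L)\geq-(w't)^a-2\phi(\theta')^2/t .
\]
Let $w'\downarrow w$ and $\theta'\downarrow\theta$, and optimize over $t$.

(ii) Fix $0<y<\theta'<\theta$, $0<w'<w$ and $\beta\in(0,1)$. Choose $\Delta>0$ and then an integer $p$ such that
\[
2\big(\phi(y)-\phi(y/2)\big)^2/\Delta>J(\theta),\qquad\beta(w'p\Delta)^a>J(\theta).
\]
For $0\leq j\leq p$ put
\[
k_j=n-\lceil j\Delta\tau\rceil,\qquad E_j=\Big\{\max_i\ell(\xi_{k_j}^i)\leq w'j\Delta\tau\Big\}.
\]
Note that $E_0$ is empty. By Lemma \ref{lem:energy},
\begin{equation}\label{eq:Ej}
\PP(E_j^c)\leq\exp\left\{-\big(\beta(w'j\Delta)^a-o(1)\big)S\right\}.
\end{equation}

For $k_p\leq k\leq n$ let $Y_k=\Gamma_k^N(Q_{k:n}\II_B)/Z_{k_p}$. For $k>k_p$, conditionally on $\F_{k-1}$, $Y_k$ is the average of $N$ i.i.d.\ variables in $[0,1]$. Their mean is $Y_{k-1}$, by \eqref{eq:unb}. So Lemma \ref{lem:wfup} of the appendix applies to $Y$. With $\alpha$ from Proposition \ref{prop:verify},
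\[
Y_k\leq\eta_k^N(M_{k:n}\II_B)\leq e^{-\alpha L}\left(\eta_k^N\big(e^{\alpha(\ell-w'(n-k))}\big)+C\right).
\]
For all large $L$, independently of $N$, it follows that $Y_{k_j}\leq y/2$ on $E_j$.

Suppose $\pi_n^N(B)\geq\theta$. Outside a negligible event, $Y_n=(Z_n/Z_{k_p})\pi_n^N(B)\geq\theta'$, by Lemma \ref{lem:energy}. If $E_p$ holds, let $j<p$ be the largest index for which $E_j$ fails. Then $Y_{k_{j+1}}\leq y/2$. Hence one of the following events occurs:
\begin{itemize}
\item[(a)] $E_p^c$;
\item[(b)] $\{Y_{k_{j+1}}\leq y/2,\ Y_{k_j}>y\}$ for some $0\leq j<p$;
\item[(c)] $E_j^c\cap\{Y_{k_j}\leq y,\ Y_n\geq\theta'\}$ for some $1\leq j<p$.
\end{itemize}
By \eqref{eq:Ej}, Lemma \ref{lem:wfup} and the choice of $\Delta$ and $p$, the events in (a) and (b) have probability at most $e^{-J(\theta)S}$ for large $N$. In (c), condition on $\F_{k_j}$, which contains $E_j$, and multiply the bounds of \eqref{eq:Ej} and Lemma \ref{lem:wfup}. This gives
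\[
\limsup_NS^{-1}\log P_N(L)\leq-\min\left\{J(\theta),\ \inf_{t>0}\left[\beta(w't)^a+\frac{2(\phi(\theta')-\phi(y))^2}{t}\right]\right\}.
\]
The infimum tends to $J(\theta)$ as $\beta\uparrow1$, $w'\uparrow w$, $\theta'\uparrow\theta$ and $y\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
The function $J$ is continuous and strictly increasing, so $I$ is lower semicontinuous. Since $\mathcal P(\bar\X)$ is compact, it suffices to prove the upper bound locally.

Extend $P$ to $\bar\X$ by making $\infty$ absorbing. By dominated convergence, the extension maps $C(\bar\X)$ into itself. Since $P$ is irreducible on $\mathbb{R}^d$, the invariant probability measures of the extension are exactly the $\nu_\theta$. Any other $\nu$ has $\nu(Pf-f)\neq0$ for some $f\in C(\bar\X)$. By Lemma \ref{lem:inv}, such a $\nu$ has a neighbourhood that $\pi_n^N$ enters only on a negligible event.

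If $0<\theta'<\theta$, then $\{\nu:\nu(\ell>L)>\theta'\}$ is an open neighbourhood of $\nu_\theta$ for every $L$. Proposition \ref{prop:escape}(ii), with $\theta'\uparrow\theta$, gives the local upper bound at $\nu_\theta$. At $\nu_0$ the bound is trivial. This proves the upper bound for closed sets.

For the lower bound, let $O$ be an open set containing $\nu_\theta$. If $\theta=0$, the upper bound shows that $\PP(\pi_n^N\in O)\to1$. Otherwise choose $\delta\in(0,\theta)$ such that $\nu_s\in O$ whenever $|s-\theta|\leq2\delta$. Choose $L$ with $\pi(\ell\geq L)<\delta$, and consider the closed set
\[
F=\{\nu:\nu(\ell\geq L)\geq\theta-\delta\}.
\]
By Proposition \ref{prop:escape}(i), $\PP(\pi_n^N\in F)\geq e^{-(J(\theta-\delta)+o(1))S}$. Every $\nu_s\in F\setminus O$ has $s>\theta$, so the upper bound gives $\PP(\pi_n^N\in F\setminus O)\leq e^{-(J(\theta)-o(1))S}$. Since $J(\theta-\delta)<J(\theta)$, subtracting yields
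\[
\liminf_NS^{-1}\log\PP(\pi_n^N\in O)\geq-J(\theta-\delta)\geq-J(\theta).\qedhere
\]
\end{proof}

\section{Appendix}

Let $\kl(y',y)=y'\log\frac{y'}{y}+(1-y')\log\frac{1-y'}{1-y}$. For $y\leq y'$ it equals $\int_y^{y'}\frac{y'-u}{u(1-u)}du$. Substituting $u=\sin^2\beta$ gives, for $0<\alpha<\alpha+h<\phi(1)$,
\[
\kl\big(\sin^2(\alpha+h),\sin^2\alpha\big)=4\iint_{\alpha\leq\beta\leq\beta'\leq\alpha+h}\frac{\sin2\beta'}{\sin2\beta}\,d\beta\,d\beta' .
\]
The derivative of $\log\sin2\beta$ is $\cot\beta-\tan\beta$, which lies between $-\tan\beta$ and $1/\beta$. Therefore
\begin{equation}\label{eq:kl}
2h^2e^{-h\tan(\alpha+h)}\leq\kl\big(\sin^2(\alpha+h),\sin^2\alpha\big)\leq2h^2(1+h/\alpha).
\end{equation}

\begin{lem}\label{lem:wflow}
Let $(Y_j)$ be a Wright-Fisher chain of size $N$ started at $y_0$, where $1/N\leq y_0\leq\theta\leq1-1/N$. For $m\geq1$ and $h=\phi(\theta)/m$,
\[
\PP(Y_m\geq\theta)\geq(N+1)^{-3m}\exp\left\{-Nh^2\big(2m+2\log m+\log(\theta/y_0)\big)\right\}.
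\]
\end{lem}

\begin{proof}
Let $1/N\leq y\leq y'\leq1-1/N$ and $y''=\lceil Ny'\rceil/N$. By the method of types, a Binomial$(N,y)$ variable equals $Ny''$ with probability at least $(N+1)^{-1}e^{-N\kl(y'',y)}$. On $[y',y'']$ the derivative of $\kl(\cdot,y)$ is at most $2\log N$. Hence
\[
\PP\left(\mathrm{Binomial}(N,y)\geq Ny'\right)\geq(N+1)^{-3}e^{-N\kl(y',y)} .
\]
Put $y_j=\max\{y_0,\sin^2(jh)\}$, so that $y_m=\theta$. Binomial upper tails increase with the parameter, so
\[
\PP(Y_m\geq\theta)\geq(N+1)^{-3m}\exp\Big\{-N\sum_{j=1}^m\kl(y_j,y_{j-1})\Big\}.
\]
The first summand is at most $y_1\log(y_1/y_0)\leq h^2\log(\theta/y_0)$. For $j\geq2$, monotonicity of $\kl$ and \eqref{eq:kl} give $\kl(y_j,y_{j-1})\leq2h^2(1+1/(j-1))$. These terms sum to at most $2h^2(m+\log m)$.
\end{proof}

\begin{lem}\label{lem:wfup}
Let $(Y_j)$ be adapted to a filtration $(\mathcal G_j)$. Suppose that, given $\mathcal G_{j-1}$, $Y_j$ is the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $Y_{j-1}$. Fix $0<y<\theta<1$, and let $m,N\to\infty$ with $m^2\log N=o(N)$. Then on $\{Y_0\leq y\}$,
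\[
\PP(Y_m\geq\theta\mid\mathcal G_0)\leq\exp\left\{-(2-o(1))\big(\phi(\theta)-\phi(y)\big)^2N/m\right\},
\]
where the $o(1)$ term depends only on $y$, $\theta$, $m$ and $N$.
\end{lem}

\begin{proof}
Put $\Delta_j=\big(\phi(Y_j\wedge\theta)-\phi(Y_{j-1}\wedge\theta)\big)_+\leq2$, $A=\tan\phi(\theta)$ and $\Theta=\phi(\theta)-\phi(y)$. On the event in question, $\sum_{j\leq m}\Delta_j\geq\Theta$.

Hoeffding's inequality \cite[Theorem 1]{H} states that $\PP(Y_j\geq y'\mid\mathcal G_{j-1})\leq e^{-N\kl(y',Y_{j-1})}$ for $y'\geq Y_{j-1}$. With \eqref{eq:kl}, it gives
\[
\PP(\Delta_j\geq h\mid\mathcal G_{j-1})\leq\exp(-2Nh^2e^{-Ah}),\qquad h>0 .
\]
Let $r=4N\Theta/m$. Integrating the tail,
\[
\EE[e^{r\Delta_j}\mid\mathcal G_{j-1}]\leq(1+2r)\exp\Big\{\sup_{0\leq h\leq2}\big(rh-2Nh^2e^{-Ah}\big)\Big\}.
\]
The expression inside the supremum is positive only for $h=O(1/m)$. So the supremum is at most $(1+O(1/m))r^2/(8N)$. By Markov's inequality, the logarithm of the required probability is at most
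\[
-r\Theta+(1+O(1/m))\frac{mr^2}{8N}+m\log(1+2r)=-(2-o(1))\frac{N\Theta^2}{m}.\qedhere
\]
\end{proof}

\end{document}
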